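# Necessary and sufficient conditions for the all-or-nothing phenomenon in Gaussian estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector drawn from a known prior is observed in Gaussian noise. For many priors, the minimum mean squared error (MMSE) falls from 1 to 0 at a single signal-to-noise ratio. The known geometric conditions for this *all-or-nothing* phenomenon are only sufficient. We give one that is necessary and sufficient for arbitrary priors.

We then determine when the whole MMSE curve can be read from the rate–distortion function. The corresponding formula holds for every prior on a set if and only if all low-dimensional projections of the set have negligible Gaussian width. For symmetric priors on such sets, the overlap condition $\rho(t)\ge 2t/(1+t)$ of Niles-Weed and Zadik is replaced by the exact condition $\rho(t)\ge t$. On general sets, the overlap rate function $\rho$ does not decide the question. Applications include sparse tensor PCA with arbitrary structure, planted hypergraphs, and the sharp minimax risk under structured sparsity.

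## I. Introduction

In many high-dimensional inference problems, a small increase in signal strength takes the optimal estimator from useless to almost perfect. This all-or-nothing (AoN) behaviour was identified in sparse regression [1], [2]. It has since been proved for sparse PCA [3], sparse tensor PCA [4] and sparse generalized linear models [5].

The basic setting is the Gaussian additive model $Y=\sqrt\lambda X+Z$, which contains sparse mean estimation, spiked matrices and tensors, and planted weighted hypergraphs. Here the prior of $X$ specifies the problem completely. We ask which priors are all-or-nothing, and what the MMSE curve is for those that are not.

### A. Contribution

(i) We characterize AoN for arbitrary priors and an arbitrary threshold location (Theorem 1). It holds exactly when the prior can be quantized so that the union bound for the Gaussian maximum is sharp on every non-negligible subset.

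(ii) The mutual information is always at most a Legendre transform of the rate–distortion function. We prove that this bound is tight for all priors on a set if and only if the set is *thin*, a condition on its projections (Theorem 2). This is our main technical result. On thin sets it gives the MMSE curve, and AoN holds exactly when the rate–distortion function is linear.

(iii) For symmetric priors on thin sets, we find the exact overlap condition. We also construct two symmetric priors with the same overlap rate function, only one of which is AoN (Theorem 3).

(iv) We show that sparse vectors and their tensor powers form thin sets, so (ii) needs no independence between coordinates. We also obtain the threshold structure of general planted hypergraphs, and the minimax risk $(2+o(1))\log M$ for every family of $M$ supports of size $o(\log M)$.

### B. Related Work

The closest work is by Niles-Weed and Zadik [4], on uniform priors over $M$ points. They show that AoN at $2\log M$ is equivalent to the law of $Y$ being close to pure noise in relative entropy. From this they derive the sufficient condition $\rho(t)\ge 2t/(1+t)$.

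Sparse priors with independent entries or uniformly random support are treated in [3], [5], [6]. For subgraphs planted in an Erdős–Rényi graph, AoN and the MMSE curve are described through subgraph counts in [7], [8], under density assumptions. Hou and Liu [9] give sufficient conditions for AoN in weighted sparse graphs.

Gaussian fields for which the union bound is sharp are called *extremal* by Chatterjee [10]. For spiked tensors with Rademacher entries, the threshold is known to be the critical temperature of the unplanted model [11]. Zadik [12] expresses Gaussian width as an integral of the error of maximum likelihood, and uses rate–distortion theory to prove the majorizing measure theorem. That comparison is up to universal constants, whereas AoN depends on the leading constant.

We use stochastic localization, including Eldan's ideas of controlling the posterior covariance by a Gaussian width [13] and by the inverse observation time [14], [15]. Lemma 3 groups competing signals by the part they share with the true one, and bounds the noise on the true signal once per group. Corinzia, Penna, Szpankowski and Buhmann [16] use this device to analyse maximum likelihood for a planted complete hypergraph.

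## II. Setting

Let $X\sim\pi$ be a random unit vector in a finite-dimensional Euclidean space. We observe
$$Y=\sqrt\lambda\,X+Z,$$
where $Z$ is independent of $X$ and has the standard Gaussian law $\gamma$. All objects, including the dimension, depend on an index that tends to infinity and is usually omitted. Logarithms are natural. We write
$$\operatorname{mmse}(\lambda)=\mathbb E|X-\mathbb E[X\mid Y]|^2,\qquad I(\lambda)=I(X;Y),$$
$$D(\lambda)=\mathrm{KL}(P_Y\|\gamma)=\lambda/2-I(\lambda).$$

**Definition 1 (All-or-nothing).** The prior is AoN at $\lambda_*\to\infty$ if $\operatorname{mmse}(s\lambda_*)$ tends to $1$ for every fixed $s<1$, and to $0$ for every fixed $s>1$.

**Definition 2 (Thin sets).** The Gaussian width of a set $A$ is $w(A)=\mathbb E\sup_{x\in A}\langle x,Z\rangle$. For a compact subset $T$ of the sphere, let
$$W(r)=\sup\{w(PT): P\text{ an orthogonal projection of rank at most }r\}.$$
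We call $T$ *thin at scale* $\lambda_*$ if $W(\lambda_*)=o(\sqrt{\lambda_*})$.

Every $T$ satisfies $W(r)\le\sqrt r$. Since $W$ is monotone and subadditive on the integers, thinness is unchanged when $\lambda_*$ is multiplied by a constant.

**Definition 3 (Rate–distortion function).** With $U$ ranging over random vectors jointly distributed with $X$, let
$$R(\delta)=\inf\{I(X;U):\mathbb E|X-U|^2\le\delta\},\qquad L(\lambda)=\inf_{\delta\ge0}\Big\{R(\delta)+\frac{\lambda\delta}2\Big\}.$$

Take $U$ independent of the noise. Then $I(X;Y)\le I(X;U)+I(X;Y\mid U)$, and the last term is at most $\lambda\mathbb E|X-U|^2/2$. Hence
$$I(\lambda)\le L(\lambda).\tag{1}$$

**Definition 4 (Overlap rate function).** A prior is *symmetric* if it is uniform on a set $T$ of $M\to\infty$ points on which a group of orthogonal maps acts transitively. For independent $X,X'\sim\pi$ and $t\in[0,1]$, put
$$\rho(t)=\liminf\frac{-\log\mathbb P(\langle X,X'\rangle\ge t)}{\log M}.$$

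## III. Information-Theoretic Characterizations

We first treat arbitrary priors, then priors on thin sets, and finally conditions on overlaps. All proofs are in Appendix A.

### A. Arbitrary priors (a width condition)

For a finitely supported prior, let $w(\pi)$ be the maximum of $\mathbb E\langle X,G\rangle$ over couplings of $X\sim\pi$ and $G\sim\gamma$. It is at most the width of the support.

**Lemma 1.** Let $\pi$ have finite support and entropy $H$, and write $w=w(\pi)$. Then
$$2I(\lambda)\le w\sqrt\lambda\quad\text{for all }\lambda,\tag{2}$$
$$D(\lambda)\le\frac{\lambda\,(2H-w^2)}{2\,(w^2-\lambda)}\quad\text{for }\lambda<w^2.\tag{3}$$

**Theorem 1.** A prior is AoN at $\lambda_*\to\infty$ if and only if there are a finite set $C$ of unit vectors and a measurable map $q$ into $C$ such that:

1. $\mathbb E|X-q(X)|^2\to0$;
2. $2\log|C|\le(1+o(1))\lambda_*$;
3. for each fixed $\varepsilon>0$, $w(A)\ge(1-o(1))\sqrt{\lambda_*}$ uniformly over $A\subseteq C$ with $\mathbb P(q(X)\in A)\ge\varepsilon$.

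A symmetric prior is AoN at $2\log M$ if and only if $w(T)=(1-o(1))\sqrt{2\log M}$.

The union bound gives $w(A)\le\sqrt{2\log|C|}$. Conditions 2 and 3 therefore say that this bound is attained on every non-negligible subset.

### B. Priors on thin sets (a rate–distortion formula)

Widths can be hard to compute to leading order. The next theorem identifies the sets on which the rate–distortion function, which involves no noise, gives the answer.

**Theorem 2.** Let $T$ be a compact subset of the sphere and let $\lambda_*\to\infty$. The following are equivalent.

(a) $T$ is thin at scale $\lambda_*$.

(b) For every sequence of priors on $T$ and every fixed $s>0$,
$$I(s\lambda_*)=L(s\lambda_*)+o(\lambda_*).$$

**Corollary 1.** Let $\pi$ be any prior on a set that is thin at scale $\lambda_*$.

1. If $L(s\lambda_*)/\lambda_*\to\varphi(s)$ for all $s>0$, then $\operatorname{mmse}(s\lambda_*)\to2\varphi'(s)$ wherever $\varphi$ is differentiable.
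2. The prior is AoN at $\lambda_*$ if and only if $R(\delta)/\lambda_*\to(1-\delta)/2$ for every $\delta\in(0,1)$.

The proof of Theorem 2 shows that on a thin set the posterior mean is essentially a function of the signal alone. Let $Y_t=tX+B_t$, where $B$ is an independent standard Brownian motion, and let $m_t=\mathbb E[X\mid Y_t]$.

**Lemma 2.** For any prior on $T$ and any $t,h>0$, put $\bar m=h^{-1}\int_t^{t+h}m_s\,ds$. For every integer $r\ge1$,
$$\mathbb E\big|\bar m-\mathbb E[\bar m\mid X]\big|^2\le\frac{4(t+h)}h\left(\sqrt{\frac rh}+\frac{\sqrt h\,W(r)}r\right).$$

The average over time is what makes the bound small. At a single time, the Poincaré inequality loses too much because of a few large eigenvalues of the posterior covariance. The uncertainty in those directions is resolved quickly, so it contributes little to the average. We then show that a noisy version of $\mathbb E[\bar m\mid X]$ is a near-optimal compression of $X$, which reverses (1).

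### C. Symmetric priors (overlap conditions)

**Theorem 3.**

(a) If a symmetric prior is AoN at $2\log M$, then $\rho(t)\ge t$ on $[0,1]$.

(b) If its support is thin at scale $\log M$, this condition is also sufficient.

(c) For every $\varepsilon\in(0,1)$ there are two symmetric priors with the same rate function, satisfying $\rho(t)\ge\min\{1,(2-\varepsilon)t\}$, of which one is AoN at $2\log M$ and the other is not AoN at any $\lambda_*$.

By (c), no condition on $\rho$ characterizes AoN among all symmetric priors. Moreover, the slope 2 of the curve $2t/(1+t)$ at the origin cannot be lowered without a further assumption.

## IV. Structured Sparse Priors

A set is thin if each point can share only a few different parts with other points. In this case the mutual information also has an explicit non-asymptotic form.

**Lemma 3.** Assign measurably to each $x\in T$ a list $\mathcal L(x)$ of at most $e^\kappa$ points from a fixed finite subset of the unit ball. Suppose that for all $x,x'\in T$, some $c\in\mathcal L(x)\cap\mathcal L(x')$ satisfies $\langle x-c,x'-c\rangle\le\delta$. Given a prior on $T$, define $\mu(c)=\mathbb P(c\in\mathcal L(X))$ and
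$$\Phi(\lambda)=\mathbb E\min_{c\in\mathcal L(X)}\Big\{\log\frac1{\mu(c)}+\frac\lambda2|X-c|^2\Big\}.$$
Then
$$\Phi(\lambda)-\kappa-\sqrt{2\kappa\lambda}-\delta\lambda\le I(\lambda)\le L(\lambda)\le\Phi(\lambda)+\kappa.$$
In particular, by Theorem 2, $T$ is thin at scale $\lambda_*$ if $\kappa=o(\lambda_*)$ and $\delta\to0$.

**Corollary 2 (Sparse vectors and tensors).** For any $d\ge1$, the set $\{v^{\otimes d}:|v|=1,\ |\operatorname{supp}v|\le k\}$ is thin at scale $\lambda_*$ whenever $k\log(2d)=o(\lambda_*)$. Corollary 1 thus applies to every joint law of the support and the entries of $v$.

Next let $\mathcal H$ be a uniform hypergraph with $v$ vertices, none isolated, and $|\mathcal H|$ edges. Let $X$ be the normalized edge indicator of a uniformly random copy of $\mathcal H$ in the complete hypergraph on $n$ vertices. For a set of edges $\mathcal J\subseteq\mathcal H$, let $N(\mathcal J)$ be its number of copies there, with $N(\emptyset)=1$. Let $e^\kappa$ be the number of distinct intersections of one fixed copy of $\mathcal H$ with all copies.

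**Corollary 3 (Planted hypergraphs).** We have
$$I(\lambda)=\min_{\mathcal J\subseteq\mathcal H}\Big\{\log N(\mathcal J)+\frac\lambda2\Big(1-\frac{|\mathcal J|}{|\mathcal H|}\Big)\Big\}+O(\kappa+\sqrt{\kappa\lambda}).$$
If $N(\mathcal H)\to\infty$ and $\kappa=o(\log N(\mathcal H))$, the prior is AoN at $2\log N(\mathcal H)$ if and only if
$$\min_{\mathcal J\subseteq\mathcal H}\Big\{\frac{\log N(\mathcal J)}{\log N(\mathcal H)}-\frac{|\mathcal J|}{|\mathcal H|}\Big\}\to0.$$

An intersection is a subset of the edges, and it is determined by a partial map between the two vertex sets. Hence $e^\kappa\le\min\{2^{|\mathcal H|},(v+1)^v\}$. Also $N(\mathcal H)\ge\binom nv$. The hypothesis therefore holds for every $\mathcal H$ with $v=n^{o(1)}$, and for every $\mathcal H$ with $v\le n^{1-\varepsilon}$ and $|\mathcal H|=o(v\log n)$.

**Corollary 4 (Minimax risk).** Let $\mathcal S$ be any family of $M$ subsets of $[p]$, each of size $k=o(\log M)$. Let $\Theta$ consist of all vectors whose support lies in a member of $\mathcal S$. Then some prior on the unit vectors of $\Theta$ is AoN at $2\log M$, and
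$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E|\hat\theta(\theta+Z)-\theta|^2=(2+o(1))\log M.$$

For the family of all $k$-subsets, this is the classical risk $2k\log(p/k)$ of [17].

## V. Discussion

Theorem 2 separates two causes of partial recovery. One is that part of the signal is cheaper to describe than the rest, which appears as curvature of $R$. The other is a projection of dimension comparable to $\lambda$ whose width is comparable to that of a ball. When the second is absent, the first determines the MMSE curve.

Our results are information-theoretic, and the estimators need not be efficient. We also do not classify the rate functions between $t$ and $2t/(1+t)$ that force AoN on sets that are not thin. For an individual prior on such a set, the criterion is Theorem 1.

## Appendix A. Postponed proofs

### A. Proofs for arbitrary priors

*Proof of Lemma 1.* By Lemma 5, $G=\lambda^{-1/2}(Y_\lambda-\int_0^\lambda m_t\,dt)$ is standard Gaussian. It satisfies
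$$\sqrt\lambda\,\mathbb E\langle X,G\rangle=\int_0^\lambda(1-\mathbb E|m_t|^2)\,dt=2I(\lambda),$$
which proves (2).

For (3), let $(X,G)$ be a coupling that attains $w$.  Then
$$\mathbb E\,\mathrm{KL}\big(P_{G|X}\,\|\,\mathcal N(wX,\mathrm{Id})\big)=I(X;G)-w\,\mathbb E\langle X,G\rangle+\frac{w^2}2\le H-\frac{w^2}2 .$$
Apply Lemma 6 conditionally on $X$. It gives a vector $Y'$, distributed as $wX+Z$, with $\mathbb E|Y'-G|^2\le2H-w^2$.

Put $a=\sqrt\lambda/w$ and let $Z'$ be a fresh standard Gaussian vector. Then $aY'+\sqrt{1-a^2}Z'$ has the law of the observation at $\lambda$, while $aG+\sqrt{1-a^2}Z'$ has law $\gamma$. Joint convexity of relative entropy gives
$$D(\lambda)\le\frac{a^2\,\mathbb E|Y'-G|^2}{2(1-a^2)},$$
which implies (3). ∎

*Proof of Theorem 1.* By Lemmas 7 and 8, condition 1 implies that $X$ is AoN at $\lambda_*$ if and only if $q(X)$ is. Let $\tilde\pi$ be the law of $q(X)$.

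*Sufficiency.* Kantorovich duality gives
$$w(\tilde\pi)=\inf_{f:C\to\mathbb R}\Big\{\mathbb E_{\tilde\pi}f+\mathbb E\max_{x\in C}\big(\langle x,Z\rangle-f(x)\big)\Big\}.$$
Fix $f$ and $\varepsilon\in(0,1)$. Let $u_0=\min f$, and let $u$ be the least number for which $A=\{f\le u\}$ has mass at least $\varepsilon$.

The first term in braces is at least $\varepsilon u_0+(1-\varepsilon)u$. The second is at least both $-u_0$ and $w(A)-u$, hence at least $-\varepsilon u_0+(1-\varepsilon)(w(A)-u)$. Their sum is at least $(1-\varepsilon)w(A)$. Condition 3 therefore gives $w(\tilde\pi)^2\ge(1-o(1))\lambda_*$.

By condition 2 and (3), the prior $\tilde\pi$ has $D(s\lambda_*)=o(\lambda_*)$ for all $s<1$. This extends to $s=1$ because $D$ is $1/2$-Lipschitz. Lemma 7 now gives AoN.

*Necessity.* Fix $\varepsilon>0$ and put $\lambda=(1+\varepsilon)\lambda_*$. Let $\hat x(y)$ be a unit vector nearest to the posterior mean, so that $\mathbb E|\hat x(Y)-X|^2\to0$. For all $x$ outside a set of prior mass $o(1)$, the set
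$$E_x=\{y:|\hat x(y)-x|\le\varepsilon\}$$
has probability at least $1/2$ under $\mathcal N(\sqrt\lambda x,\mathrm{Id})$. By the Neyman–Pearson lemma,
$$\gamma(E_x)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt\lambda\big)=e^{-(1+o(1))\lambda/2}.$$

Draw $\lceil e^{(1+2\varepsilon)\lambda_*/2}\rceil$ independent points from $\gamma$, and let $C$ be their image under $\hat x$. Each such $E_x$ is hit with probability $1-o(1)$, uniformly in $x$. Hence some realization of $C$ is within distance $\varepsilon$ of all but $o(1)$ of the prior mass. Let $q$ map to a nearest point of $C$, and let $\varepsilon\to0$ sufficiently slowly. This gives conditions 1 and 2.

Now $\tilde\pi$ is AoN at $\lambda_*$. Let $A$ have mass $\alpha$, and let $I_A$ be the mutual information for $\tilde\pi$ conditioned on $A$. Revealing whether the signal lies in $A$ gives
$$(1-o(1))\frac{\lambda_*}2\le\log2+\alpha I_A(\lambda_*)+(1-\alpha)\frac{\lambda_*}2.$$
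If $\alpha$ is bounded below, then $2I_A(\lambda_*)\ge(1-o(1))\lambda_*$. Inequality (2) gives condition 3.

*Symmetric priors.* The maximizer of $\langle x,Z\rangle$ over $T$ is almost surely unique and is uniform on $T$. So $w(\pi)=w(T)$, and the claim follows from Lemmas 1 and 7. ∎

### B. Proofs for thin sets

The proof that (a) implies (b) has three steps. We show that posterior covariances at different times are nearly orthogonal, deduce Lemma 2, and construct a compression of $X$. Write $\Sigma_t=\operatorname{Cov}(X\mid Y_t)$ and $g(t)=\mathbb E\operatorname{tr}\Sigma_t^2$. We have $\operatorname{tr}\Sigma_t\le1$, and Lemma 5 gives $\int_0^\infty g\le1$.

**Lemma 4.** For $s\ge0$, $\tau>0$ and every integer $r\ge1$,
$$\mathbb E\operatorname{tr}(\Sigma_s\Sigma_{s+\tau})\le\frac{r\,g(s)}\tau+\frac{W(r)}{r\sqrt\tau}.$$

*Proof.* Write $\Sigma_s=A+A'$, where $A$ is obtained by replacing each eigenvalue $\sigma$ by $\min\{\sigma,1/r\}$. Both matrices are positive semidefinite functions of $Y_s$, and $\operatorname{tr}A'\le r\operatorname{tr}\Sigma_s^2$.

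Given $Y_s$, the estimator $(Y_{s+\tau}-Y_s)/\tau$ has error covariance $\mathrm{Id}/\tau$. The posterior mean does at least as well in every direction, so $\mathbb E[\Sigma_{s+\tau}\mid Y_s]\preceq\mathrm{Id}/\tau$. Hence
$$\mathbb E\operatorname{tr}(A'\Sigma_{s+\tau})\le r\,g(s)/\tau.$$

The eigenvalues of $rA$ lie in $[0,1]$ and sum to at most $r$. Thus $rA$ is a convex combination of orthogonal projections of rank at most $r$. Since $w(AT)$ is convex in $A$, it is at most $W(r)/r$.

The vector $G=(B_{s+\tau}-B_s)/\sqrt\tau$ is independent of $(X,Y_s)$. The Jacobian of $m_{s+\tau}$ with respect to $G$ is $\sqrt\tau\,\Sigma_{s+\tau}$, and $m_{s+\tau}$ lies in the convex hull of $T$. Gaussian integration by parts gives
$$\sqrt\tau\,\mathbb E\operatorname{tr}(A\Sigma_{s+\tau})=\mathbb E\langle Am_{s+\tau},G\rangle\le\mathbb E\,w(AT)\le\frac{W(r)}r.$$
Adding the two bounds proves the lemma. ∎

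*Proof of Lemma 2.* Condition on $X$. The Malliavin derivative of $\bar m$ with respect to $B$ at time $u\le t+h$ is
$$h^{-1}\int_{\max\{u,t\}}^{t+h}\Sigma_s\,ds,$$
and it vanishes at later times. Apply the Gaussian Poincaré inequality on Wiener space to each coordinate. Since $\operatorname{tr}(\Sigma_s\Sigma_{s'})\ge0$,
$$\mathbb E|\bar m-\mathbb E[\bar m\mid X]|^2\le\frac{t+h}{h^2}\iint_{[t,t+h]^2}\mathbb E\operatorname{tr}(\Sigma_s\Sigma_{s'})\,ds\,ds'.$$

Put $\zeta=\sqrt{rh}$. Where $|s-s'|\le\zeta$, bound the integrand by $(g(s)+g(s'))/2$. This region contributes at most $2\zeta$. By Lemma 4, the rest contributes at most $2rh/\zeta+4h^{3/2}W(r)/r$. The double integral is therefore at most $4\sqrt{rh}+4h^{3/2}W(r)/r$. ∎

*Proof of Theorem 2, (a) implies (b).* Put $\lambda=s\lambda_*$, so that $T$ is thin at scale $\lambda$. Fix an integer $\ell$ and let $h=\lambda/\ell^2$. Among the times $\lambda+2jh$ with $0\le j<\ell$, there is a time $t$ with
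$$\operatorname{mmse}(t)-\operatorname{mmse}(t+2h)\le1/\ell.\tag{4}$$
Write $t_1=t+h$ and $t_2=t+2h$. Define $\bar m$ as in Lemma 2, and let $c=\mathbb E[\bar m\mid X]$.

Set $\eta=\max\{W(\lambda)/\sqrt\lambda,\,1/\lambda\}\to0$ and $r=\lceil\sqrt\eta\,\lambda\rceil$. Then $r/\lambda\to0$, and eventually $\sqrt\lambda\,W(r)/r\le\sqrt\eta$. Lemma 2 gives $\mathbb E|\bar m-c|^2\to0$. Choose $K\to\infty$ so slowly that $K\,\mathbb E|\bar m-c|^2\to0$, and define
$$V=\sqrt{K\lambda}\,c+Z',$$
with fresh standard Gaussian noise $Z'$. The pair $(X,V)$ is independent of $B$.

*The rate of $V$.* The path $(Y_u)_{u\le t_1}$ determines $\bar m$. Given this path, $V$ therefore carries at most $K\lambda\,\mathbb E|c-\bar m|^2/2=o(\lambda)$ nats about $X$. Hence
$$I(X;V,Y_{t_1})\le I(t_1)+o(\lambda).\tag{5}$$

Let $J(u)=I(X;Y_u\mid V)$. Applying Lemma 5 to the conditional priors shows that $J$ is concave, with $J(0)=0$. From (5) and $I(X;V,Y_{t_2})\ge I(t_2)$,
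$$J(t_2)-J(t_1)\ge I(t_2)-I(t_1)-o(\lambda)\ge\frac h2\operatorname{mmse}(t_2)-o(\lambda).$$
Since $t_1/h$ is bounded, concavity gives $J(t_1)\ge t_1\operatorname{mmse}(t_2)/2-o(\lambda)$. Subtracting this from (5),
$$I(X;V)\le I(t_1)-\frac{t_1}2\operatorname{mmse}(t_2)+o(\lambda).\tag{6}$$

*The distortion.* Let $U=\mathbb E[c\mid V]$. The I-MMSE identity for the signal $c$ and monotonicity of its MMSE give
$$\mathbb E|c-U|^2\le\frac{2I(c;V)}{K\lambda}=O(1/K).$$
By convexity, $\mathbb E|X-\bar m|^2\le\operatorname{mmse}(t)$. The triangle inequality in $L^2$ yields
$$\mathbb E|X-U|^2\le\operatorname{mmse}(t)+o(1).\tag{7}$$

We have $\lambda\le t\le3\lambda$ and $t_1\le\lambda+2\lambda/\ell$. Combining (4), (6) and (7),
$$L(\lambda)\le L(t)\le I(t_1)+\frac t2\big(\operatorname{mmse}(t)-\operatorname{mmse}(t_2)\big)+o(\lambda)\le I(\lambda)+\frac{5\lambda}{2\ell}+o(\lambda).$$
As $\ell$ is arbitrary, this and (1) prove (b). ∎

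*Proof of Theorem 2, (b) implies (a).* Choose a projection $P$ of rank at most $\lambda_*$ with $w(PT)\ge W(\lambda_*)/2$. Let $G\sim\gamma$, and let $X$ be a measurable maximizer of $\langle Px,G\rangle$ over $T$. We apply (b) to the law of $X$.

Fix $s>0$ and put $\lambda=s\lambda_*$. Choose $U$ that attains $L(\lambda)$ to within 1, conditionally independent of $G$ given $X$. Replacing $U$ by $\mathbb E[X\mid U]$, we may assume $|U|\le1$. Let
$$\delta_1=\mathbb E|P(X-U)|^2,\qquad\delta_2=\mathbb E|(\mathrm{Id}-P)(X-U)|^2.$$
The Gaussian capacity bound, applied on the range of $P$ and on its complement, gives
$$I(\lambda)\le I(X;U)+\frac{\lambda_*}2\log(1+s\delta_1)+\frac\lambda2\delta_2 .$$
Consequently
$$L(\lambda)-I(\lambda)\ge\frac{\lambda_*}2\big(s\delta_1-\log(1+s\delta_1)\big)-1,$$
and (b) forces $\delta_1\to0$.

By Lemma 6 and data processing,
$$\mathbb E\big|\mathbb E[G\mid U]\big|^2\le2I(G;U)\le2I(X;U)\le\lambda+2.$$
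Hence
$$w(PT)=\mathbb E\langle PU,G\rangle+\mathbb E\langle P(X-U),PG\rangle\le\sqrt{s\lambda_*+2}+\sqrt{\delta_1\lambda_*}.$$
Divide by $\sqrt{\lambda_*}$, take the limit superior, and then let $s\downarrow0$. ∎

*Proof of Corollary 1.* When concave functions converge, their derivatives converge wherever the limit is differentiable. Part 1 thus follows from Theorem 2 and $I'=\operatorname{mmse}/2$.

For part 2, Lemma 7 and Theorem 2 show that AoN is equivalent to
$$L(s\lambda_*)/\lambda_*\to\min\{s,1\}/2\quad\text{for all }s>0.\tag{8}$$
If $R/\lambda_*$ converges as stated, monotonicity gives $R(\delta)/\lambda_*\ge(1-\delta)_+/2-o(1)$ uniformly in $\delta\ge0$. This proves the lower bound in (8). Taking $\delta=1$, or $\delta$ near 0, proves the upper bound.

Conversely, (8) at $s=1$ gives the same uniform lower bound on $R$. A near-minimizer $\delta_0$ for $s=2$ satisfies $R(\delta_0)/\lambda_*+\delta_0\le1/2+o(1)$. Hence $\delta_0\to0$ and $R(\delta_0)\le(1+o(1))\lambda_*/2$. Convexity of $R$ and $R(1)=0$ give the matching upper bound. ∎

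### C. Proofs for overlap conditions

*Proof of Theorem 3.* In (a) and (b), put $\lambda=2\log M$.

(a) Fix $t\in[0,1]$ and $x\in T$. Let $A=\{x'\in T:\langle x,x'\rangle\ge t\}$, and write $|A|=M^{1-\alpha}$. Let $I_A$ be the mutual information for the uniform prior on $A$.

Consider a uniformly random pair of points with overlap at least $t$. By symmetry, both are uniform on $T$, and their mutual information is $\alpha\log M$. Treat one as the signal and reveal the other. This gives $I(\lambda)\le\alpha\lambda/2+I_A(\lambda)$. Since $D(\lambda)=o(\lambda)$, inequality (2) yields
$$w(A)\ge(1-\alpha-o(1))\sqrt\lambda.$$

The function $f(y)=\max_{x'\in T}\langle x',y\rangle$ is 1-Lipschitz. By symmetry and Lemma 6,
$$t\sqrt\lambda+w(A)\le\mathbb Ef(\sqrt\lambda x+Z)=\mathbb Ef(Y)\le w(T)+\sqrt{2D(\lambda)}\le(1+o(1))\sqrt\lambda.$$
Therefore $\alpha\ge t-o(1)$.

(b) Given any $U$, let $X''$ be a conditionally independent copy of $X$ given $U$. Then $I(X;X'')\le I(X;U)$ and $\mathbb E|X-X''|^2\le2\,\mathbb E|X-U|^2$. The Donsker–Varadhan inequality gives
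$$I(X;U)+\frac\lambda2\mathbb E|X-U|^2\ge I(X;X'')+\frac\lambda4\mathbb E|X-X''|^2\ge\frac\lambda2-\log\mathbb E\,M^{\langle X,X'\rangle},$$
where $X'$ is an independent copy. For any fixed integer $\ell$, the assumption $\rho(t)\ge t$ gives
$$\mathbb E\,M^{\langle X,X'\rangle}\le1+\sum_{j=0}^{\ell-1}M^{(j+1)/\ell}\,\mathbb P(\langle X,X'\rangle\ge j/\ell)\le M^{1/\ell+o(1)}.$$
So $L(\lambda)\ge\lambda/2-o(\lambda)$. Theorem 2 and Lemma 7 give AoN.

(c) Put $b=2/(2-\varepsilon)\in(1,2)$ and $a=b/4$. The first prior is uniform on the points
$$x(\sigma,j)=\Big(\sqrt a\,\frac{\sigma\sigma^\top}n,\ \sqrt{1-a}\;\mathbf e_{\sigma,j}\Big),\qquad\sigma\in\{\pm1\}^n,\quad1\le j\le\lceil(e/2)^n\rceil,$$
where the $\mathbf e_{\sigma,j}$ are orthonormal. Sign changes and cyclic shifts of $j$ make it symmetric, and $\log M=n+o(1)$.

Distinct points have overlap $a(\langle\sigma,\sigma'\rangle/n)^2$. Let $\Lambda$ be the Cramér rate function of a random sign, which is continuous on $[0,1]$ and satisfies $u^2/2\le\Lambda(u)\le\log2$. Then
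$$\rho(t)=\Lambda\big(\sqrt{t/a}\big)\ge(2-\varepsilon)t\quad(t\le a),\qquad\rho(t)=1\quad(t>a).$$

Take $\lambda=2sn$ with $1/b<s<1$. Add the matrix block of $Y$ to its transpose and divide by $\sqrt{2n}$. The result is $\sqrt{sb}\,\sigma\sigma^\top/n$ plus a GOE matrix with off-diagonal variance $1/n$. For such a rank-one spike of strength $\beta>1$, the squared correlation of the top eigenvector with the spike tends to $1-\beta^{-2}$ [18]. Hence
$$\limsup\operatorname{mmse}(2sn)\le1-a\Big(1-\frac1{sb}\Big)^2<1.$$

On the other hand, $I(2sn)\le sn$. By Fano's inequality, every decoder errs with probability at least $1-s-o(1)$. Distinct points are at distance at least 1, so $\operatorname{mmse}(2sn)\ge(1-s)/4-o(1)$. The MMSE thus stays away from 0 and 1 for each $s$ in an interval, which excludes AoN at any location.

For the second prior, extend this $\rho$ by zero to negative arguments. Take a tree of depth $\ell=\lfloor\sqrt n\rfloor$ in which each node at depth $j<\ell$ has
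$$\Big\lceil\exp\big(n\rho(j/\ell)-n\rho((j-1)/\ell)\big)\Big\rceil$$
children. Let $X$ be the normalized indicator of the non-root nodes on a uniformly random root-to-leaf path. This prior is symmetric.

There are $\exp(n\rho((j-1)/\ell)+O(\ell))$ nodes at depth $j$, so $\log M=n+o(n)$. Two paths have overlap at least $t$ exactly when they agree at depth $\lceil t\ell\rceil$. Since $\rho$ is left-continuous, the rate function is again $\rho$. The vectors are $\ell$-sparse, so Corollary 2 and part (b) give AoN. ∎

### D. Proofs for structured sparse priors

*Proof of Lemma 3.* Let $U$ be the minimizing $c$ in the definition of $\Phi$. Since $\sum_c\mu(c)\le e^\kappa$, its entropy is at most $\kappa+\mathbb E\log(1/\mu(U))$. This gives $L\le\Phi+\kappa$.

For the lower bound, write $I(\lambda)=-\mathbb E\log F(X,Z)$, where
$$F(x,Z)=\int\exp\Big(\sqrt\lambda\langle x'-x,Z\rangle-\frac\lambda2|x'-x|^2\Big)\,\pi(dx').$$
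For each pair $x,x'$, some shared $c$ satisfies $|x-x'|^2\ge|x-c|^2+|x'-c|^2-2\delta$. Therefore
$$F(x,Z)\le e^{\delta\lambda}\sum_{c\in\mathcal L(x)}\mu(c)\,e^{-\lambda|x-c|^2/2}\,e^{\sqrt\lambda\langle c-x,Z\rangle}\,F_c(Z),$$
where
$$F_c(Z)=\frac1{\mu(c)}\int_{\{x':\,c\in\mathcal L(x')\}}e^{\sqrt\lambda\langle x'-c,Z\rangle-\lambda|x'-c|^2/2}\,\pi(dx')$$
has mean 1. Taking logarithms and expectations,
$$-I(\lambda)\le\delta\lambda-\Phi(\lambda)+\sqrt\lambda\,\mathbb E\max_{c\in\mathcal L(X)}\langle c-X,Z\rangle+\mathbb E\log\sum_{c\in\mathcal L(X)}F_c(Z).$$
The expected maximum is at most $\sqrt{2\kappa}$. The last term is at most $\kappa$ by Jensen's inequality. ∎

*Proof of Corollary 2.* Fix $\eta\in(0,1)$. For each set $F$ of coordinates, fix an $(\eta/d)$-net of the unit ball of $\mathbb R^F$ with at most $(3d/\eta)^{|F|}$ points. Let $\mathcal L(v^{\otimes d})$ contain $u^{\otimes d}$ for every $u$ in the net of any $F\subseteq\operatorname{supp}v$. Then $\kappa\le k\log(1+3d/\eta)$.

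Given $v$ and $v'$, let $F$ be the intersection of their supports. Choose $u$ in its net within $\eta/d$ of the restriction $v_F$, and put $c=u^{\otimes d}$. Then $|v_F^{\otimes d}-c|\le\eta$. Outside $F^d$ the two tensors have disjoint supports, so
$$\big\langle v^{\otimes d}-c,\,(v')^{\otimes d}-c\big\rangle=\big\langle v_F^{\otimes d}-c,\,(v'_F)^{\otimes d}-c\big\rangle\le2\eta.$$
Apply Lemma 3, with $\eta\to0$ slowly enough that $\kappa=o(\lambda_*)$. ∎

*Proof of Corollary 3.* The list of a copy consists of the indicators of its intersections with all copies, divided by $\sqrt{|\mathcal H|}$. Lemma 3 applies with $\delta=0$.

By symmetry, $\mu$ is constant on the $N(\mathcal J)$ copies of $\mathcal J$, so it is at most $e^\kappa/N(\mathcal J)$ there. Hence $\Phi$ is at least the stated minimum minus $\kappa$. For the upper bound, generate $X$ from a random embedding of $\mathcal H$. Apply (1) with $U$ the indicator of the image of $\mathcal J$, divided by $\sqrt{|\mathcal H|}$. The AoN criterion then follows from Lemma 7. ∎

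*Proof of Corollary 4.* Let $S=\{S_1<\dots<S_k\}$ be uniform on $\mathcal S$, and define $Q(F)=\mathbb P(F\subseteq S)$ for each fixed set $F$.

*Lower bound.* Let $\iota_j=-\log\mathbb P(S_j\mid S_1,\dots,S_{j-1})$, so that $\sum_j\iota_j=\log M$. Define the unit vector
$$X=\sum_j\sqrt{\iota_j/\log M}\;\mathbf e_{S_j}.$$
Use the lists of Corollary 2 with $d=1$. Each $c\in\mathcal L(X)$ has support $S_A=\{S_j:j\in A\}$ for some $A\subseteq[k]$, and $\mu(c)\le Q(S_A)$. Thus
$$\Phi(2\log M)\ge\log M-\mathbb E\max_A\log\Big(Q(S_A)\,e^{\sum_{j\in A}\iota_j}\Big).$$
For fixed $A$,
$$\mathbb E\,Q(S_A)e^{\sum_{j\in A}\iota_j}=\sum_{S\in\mathcal S}Q(S_A)\prod_{j\notin A}\mathbb P(S_j\mid S_1,\dots,S_{j-1})\le\sum_{|F|=|A|}Q(F)\le2^k.$$
For the first inequality, fix $S_A$ and sum out the other coordinates from last to first.

There are $2^k$ sets $A$, so Jensen's inequality gives $\Phi(2\log M)\ge\log M-k\log4$. By Lemmas 3 and 7, $X$ is AoN at $2\log M$. For every $s<1$, the prior $\theta=\sqrt{2s\log M}\,X$ therefore has Bayes risk $(2s-o(1))\log M$.

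*Upper bound.* Write $y=\theta+Z$. Fix $\varepsilon>0$, and set $a=2(1+\varepsilon)$ and $b=2(1+2\varepsilon)$. Let $\hat F$ maximize $|y_F|^2+b\log Q(F)$, and take $\hat\theta=y_{\hat F}$.

Suppose $\operatorname{supp}\theta\subseteq S_0\in\mathcal S$. Define
$$\xi=\max_{F,E}\Big\{|Z_E|^2-a\log\frac{Q(F)}{Q(F\cup E)}\Big\}\ge0,$$
where $F\subseteq S_0$, $E\cap S_0=\emptyset$ and $Q(F\cup E)>0$. Since $\sum_EQ(F\cup E)\le2^kQ(F)$, we have $\mathbb Ee^{\xi/a}\le4^k(1+1/\varepsilon)^{k/2}$. Hence $\mathbb E\xi=O_\varepsilon(k)$.

Now put $F=\hat F\cap S_0$, $E=\hat F\setminus S_0$ and $\Delta=\log(Q(F)/Q(\hat F))$. Comparing $\hat F$ with $F$ gives
$$b\Delta\le|Z_E|^2\le a\Delta+\xi,$$
so $|Z_E|^2\le b\xi/(b-a)$. Comparing $\hat F$ with $S_0$ gives $|y_{S_0\setminus F}|^2\le|Z_E|^2+b\log M$. Finally, $\hat\theta-\theta=Z_E+Z_{S_0}-y_{S_0\setminus F}$. Therefore, uniformly in $\theta$,
$$\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}\le\sqrt{b\log M}+O_\varepsilon(\sqrt k).$$
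Since $k=o(\log M)$ and $\varepsilon$ is arbitrary, the claim follows. ∎

## Appendix B. Useful lemmas

**Lemma 5** (standard; see [19], [14], [15]). For a bounded random vector $X$ and $Y_t=tX+B_t$, the following hold.

1. $Y_t$ is sufficient for $X$ given the path up to time $t$, and is equivalent to the observation at $\lambda=t$.
2. The Jacobian of $y\mapsto\mathbb E[X\mid Y_t=y]$ is $\operatorname{Cov}(X\mid Y_t=y)$.
3. $I'(t)=\operatorname{mmse}(t)/2$ and $\operatorname{mmse}'(t)=-\mathbb E\operatorname{tr}\Sigma_t^2$.
4. $Y_t-\int_0^tm_s\,ds$ is a standard Brownian motion.

**Lemma 6** (Talagrand [20]). Any probability measure $\nu$ can be coupled with $\mathcal N(x,\mathrm{Id})$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\mathcal N(x,\mathrm{Id}))$.

**Lemma 7** (essentially from [4]). AoN at $\lambda_*$ is equivalent to $I(s\lambda_*)/\lambda_*\to\min\{s,1\}/2$ for all $s>0$. If the entropy of $X$ is at most $(1+o(1))\lambda_*/2$, it is also equivalent to $D(\lambda_*)=o(\lambda_*)$.

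*Proof.* For the first claim, integrate $I'=\operatorname{mmse}/2$ in one direction, and differentiate a convergent sequence of concave functions in the other. For the second, use that $D$ and $I$ are nondecreasing and that $I$ is at most the entropy. ∎

**Lemma 8.** If unit vectors $X,\tilde X$ satisfy $\mathbb E|X-\tilde X|^2=\delta^2$, their mutual informations satisfy $|I(\lambda)-\tilde I(\lambda)|\le2\delta\lambda$.

*Proof.* Assume $\delta>0$ and put $\eta=\delta/(1+\delta)$. The observation of $\tilde X$ can be written as the sum of
$$\sqrt\lambda X+\sqrt{1-\eta}\,Z_1\qquad\text{and}\qquad\sqrt\lambda(\tilde X-X)+\sqrt\eta\,Z_2,$$
which are conditionally independent given $(X,\tilde X)$. Since $\delta\le2$,
$$\tilde I(\lambda)\le I\big((1+\delta)\lambda\big)+\frac{\lambda\delta^2}{2\eta}\le I(\lambda)+2\delta\lambda.$$
Exchanging $X$ and $\tilde X$ gives the other inequality. ∎

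## Appendix C. Comparison with conditions in the literature

The table lists conditions for AoN at $2\log M$ for symmetric priors.

| Condition | Scope | Status |
|---|---|---|
| $\rho(t)\ge2t/(1+t)$ | any support | sufficient [4] |
| $w(T)\sim\sqrt{2\log M}$ | any support | necessary and sufficient (Theorem 1) |
| $\rho(t)\ge t$ | thin support | necessary and sufficient (Theorem 3) |
| $\rho(t)\ge\min\{1,(2-\varepsilon)t\}$ | any support | not sufficient (Theorem 3) |

For example, let $X=v^{\otimes d}$ with $d$ fixed, where $v$ is the normalized indicator of a uniform $k$-subset of $[p]$ and $k=o(p)$. Then $\rho(t)=t^{1/d}$. The first condition holds for $d\ge2$ and fails for $d=1$. The third covers every $d\ge1$, with equality at $d=1$.
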